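# A Short Proof of the Error Reduction in Ensemble Adversarial Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Combining several classifiers is a common defense against adversarial attacks. Deng and Mu (NeurIPS 2023) supported this practice with a theorem: on pairs of nearby examples from different classes, an average or max ensemble of two acceptable networks has a smaller expected 0-1 loss than one network. Their proof uses a Taylor expansion of the network derivatives, eight cases and a quartic inequality. We give a proof that uses one comparison of scores and the bound $q(1-q)\le 1/4$. It shows that the loss drops by at least $2p^2-1/4$, where $p$ is the acceptability level. This lowers the requirement $p\ge 42.5\%$ to $p>1/\sqrt8\approx35.4\%$. A toy example attains the bound.

## 1 Introduction

A small change to an input can change the prediction of a neural network. Many defenses respond by making the network vary slowly, for instance by reducing the curvature of its loss [2]. This has a cost, since a slowly varying network has difficulty separating nearby examples with different labels.

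Deng and Mu [1] call two such examples an *ambiguous pair*. Their main theorem says that two multilayer perceptrons (MLPs) classify these pairs better than one, provided the MLPs are *acceptable*. Roughly, this means that each example of a pair has a chance $p\ge42.5\%$ of being classified correctly and confidently while its partner is mildly misclassified. Their proof first bounds the variation of an MLP through a Taylor expansion. It then lists three cases for a single classifier and five for the ensemble, treats the two combiners separately, and compares two polynomials in $p$.

We avoid the case analysis by looking at one example at a time. Let $q$ be the probability that a single classifier is correct on it. The ensemble is correct when both members are correct, which has probability $q^2$. It is also correct when one member is confidently correct and the other mildly wrong, which has probability at least $2p^2$. Its gain in accuracy is therefore at least
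$$
q^2+2p^2-q\;\ge\;2p^2-\tfrac14 .
$$
There is no need to compute $q$ or either risk, or to know what happens in any other situation. Appendix A.2 contains the whole proof.

## 2 Related Work

**Ensemble Adversarial Defense:** The theorem and its hypotheses are due to Deng and Mu [1], and theirs is the only earlier proof we know. We keep one of their ideas. The crosswise comparison of scores in Eq. (6) appears in Case III of their ensemble analysis, and we derive it again in shorter form. Our optional Lemma A.1 is the pseudoinverse step of their supporting lemma, without the expansion that precedes it. The count that replaces their cases, and the resulting sharp bound, are the contributions of this note. Later theory by Guo et al. [3] addresses a different question, decomposing the adversarial ensemble loss into individual losses and diversity terms under a first-order approximation.

**Ensemble Error Analysis:** Studying independent classifiers at a fixed input is classical; see Kuncheva [4]. The probabilities $q^2$ and $2q(1-q)$ for two independent draws underlie second-order analyses of majority voting, such as those of Masegosa et al. [5] and Theisen et al. [6]. Those results count votes, whereas the scores decide the outcome when our two members disagree.

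**Confidence of Base Classifiers:** Wang and Zhou [7] analyze the combination of two margin-based classifiers on the region where they disagree. Bai et al. [8] observe that robust classifiers tend to be more confident when right than when wrong, and exploit this in mixing two models. The same mechanism is at work here.

## 3 Notations and Preliminaries

A dataset $D$ is a finite set of examples $(\mathbf x,y)\in\mathbb R^d\times[C]$, where $[C]=\{1,\dots,C\}$ and $C\ge2$. A base classifier $\mathbf f$ returns a probability vector $\mathbf f(\mathbf x)$ and predicts a class $\hat y$ of largest score. Following the loss in [1], we call a classifier *correct* on $(\mathbf x,y)$ if $f_y(\mathbf x)\ge f_c(\mathbf x)$ for all $c$, and *wrong* otherwise. Its 0-1 loss on a pair $a$ of examples is
$$
\hat{\mathcal R}_{0/1}(a,\mathbf f)=\frac12\sum_{(\mathbf x,y)\in a}1\Big[f_y(\mathbf x)<\max_{c\ne y}f_c(\mathbf x)\Big].\tag{1}
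$$

Expectations over a family $\mathcal H$ refer to a distribution $\mu$ on $\mathcal H$. The classifiers $\mathbf h,\mathbf h^0,\mathbf h^1$ all have law $\mu$, and $\mathbf h^0,\mathbf h^1$ are independent, as in the proof in [1]. The ensemble $\mathbf h_e$ gives class $c$ the score $\phi(h^0_c(\mathbf x),h^1_c(\mathbf x))$, where $\phi(u,v)=(u+v)/2$ or $\phi(u,v)=\max(u,v)$. Both combiners are symmetric and nondecreasing in each argument.

For the cross-entropy loss $\ell$, the curvature at $(\mathbf x,y)$ along $\boldsymbol\delta\neq\mathbf 0$ is
$$
\lambda_{\mathbf h}(\mathbf x,\boldsymbol\delta)=\frac{\|\nabla\ell(\mathbf h(\mathbf x+\boldsymbol\delta),y)-\nabla\ell(\mathbf h(\mathbf x),y)\|_2}{\|\boldsymbol\delta\|_2},
$$
with gradients taken in the input. We fix $J>2$ and write $t=\frac12+\frac1J$.

## 4 An Error Bound for Adversarial Ensemble Defense

We first state the result and then recall its hypotheses from [1], keeping the numbering used there.

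**Theorem 4.1.** *Let $\mathcal H$ satisfy Assumption 4.2, let $A(D)$ be the ambiguous pair set of Definition 4.3, and let Assumption 4.4 hold at level $p$. For either combiner,*
$$
\mathbb E_{a\sim A(D)}\mathbb E_{\mathbf h^0,\mathbf h^1}\big[\hat{\mathcal R}_{0/1}(a,\mathbf h_e)\big]\;\le\;\mathbb E_{a\sim A(D)}\mathbb E_{\mathbf h}\big[\hat{\mathcal R}_{0/1}(a,\mathbf h)\big]-\Big(2p^2-\frac14\Big).\tag{2}
$$
*In particular, the ensemble has a strictly smaller expected loss whenever $p>1/\sqrt8$.*

Theorem 4.1 of [1] is the strict inequality for $p\ge0.425$. In that range, Eq. (2) gives a reduction of at least $0.11125$.

**Assumption 4.2 (MLP Requirement).** Each $\mathbf h\in\mathcal H$ has the form $\mathrm{softmax}(\mathbf z(\mathbf x))$, where $\mathbf z(\mathbf x)=\mathbf W^{(L)}\sigma(\cdots\sigma(\mathbf W^{(1)}\mathbf x))$. Let $\mathbf Z$ be the Jacobian of $\mathbf z$ at $\mathbf x$, and write $\mathbf Z\mathbf Z^T=\mathbf M_{\mathbf h}\mathbf M_{\mathbf h}^T$ with $\mathbf M_{\mathbf h}$ of full rank $C$. There are positive constants $\tilde\lambda,B_0,B$ such that:

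1. $\lambda_{\mathbf h}(\mathbf x,\boldsymbol\delta)\le\tilde\lambda$.
2. $\|\mathbf M_{\mathbf h}\|_2\le B_0$ and $\|\mathbf M_{\mathbf h}^\dagger\|_2\le B$.

The next definition involves a further constant $\xi\le\tilde\lambda^2$. The appendix of [1] defines it through the inequality
$$
\lambda_{\mathbf h}(\mathbf x,\boldsymbol\delta)^2\|\boldsymbol\delta\|_2^2-\big\|\mathbf M_{\mathbf h}^T\big(\mathbf h(\mathbf x)-\mathbf h(\mathbf x+\boldsymbol\delta)\big)\big\|_2^2\;\ge\;\xi\|\boldsymbol\delta\|_2^2,\tag{3}
$$
whose left side is called $S(\mathbf x)$ there. We allow any $\xi$ for which Eq. (3) holds for all $\mathbf h\in\mathcal H$ and all distinct inputs $\mathbf x,\mathbf x+\boldsymbol\delta$ of $D$. One exists because the left side is at least $-2B_0^2$ and $D$ is finite.

**Definition 4.3 (Ambiguous Pair).** Examples $(\mathbf x,y),(\mathbf x',y')\in D$ form an *ambiguous pair* if $y\ne y'$ and
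$$
B\sqrt{C(\tilde\lambda^2-\xi)}\;\|\mathbf x-\mathbf x'\|_2\le\frac1J.\tag{4}
$$
The set $A(D)$ of these pairs is required to be nonempty.

**Assumption 4.4 (Acceptable Classifier).** The following hold for every pair in $A(D)$, taken in either order $(\mathbf x,y),(\mathbf x',y')$.

1. Let $E(\mathbf x,\mathbf x')$ be the set of $\mathbf f\in\mathcal H$ that classify $\mathbf x$ correctly with $f_y(\mathbf x)\ge t$ and wrongly assign $\mathbf x'$ to class $y$ with $f_y(\mathbf x')\le t$. Then $\mu(E(\mathbf x,\mathbf x'))\ge p$.
2. If $\mathbf f\in\mathcal H$ predicts $\hat y$ at $\mathbf x$, then $f_c(\mathbf x)\le\frac{1-f_{\hat y}(\mathbf x)}{C-1}$ for all $c\notin\{y,\hat y\}$.

Appendix A proves the theorem, and Appendix B shows that it is sharp.

**Assumption Discussion.** The proof uses only Assumption 4.4. It therefore applies to any architecture and any symmetric nondecreasing combiner. Two points in [1] admit another reading, and the conclusion holds under those readings too.

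First, the assumption in [1] says that $\mathbf x'$ is wrongly assigned to $y$, but the formulas it displays are only $f_y(\mathbf x)\ge t$ and $f_y(\mathbf x')\le t$. One may prefer to assume only the formulas. Lemma A.1 shows that they define the same event, and this is the only use of Assumption 4.2 and Eq. (4).

Second, the calculation in [1] treats every correct prediction as confident, and gives each of the two events in item 1 probability $p-p^2/2$ in place of the stated $p$. The remark after the proof derives their conclusion under this convention from the same inequality.

## 5 Conclusion, Limitation and Future Work

The advantage of the ensemble follows from two facts: it preserves the shared successes of its members, and a confident success outweighs a mild failure. Counting these two events proves the theorem of Deng and Mu with the best possible constant.

The result inherits the limits of its setting. It concerns ambiguous pairs, not the full adversarial risk, and its members are independent, which jointly trained networks need not be. Deng and Mu also propose extending the theory beyond two members. Appendix B shows that, for the max combiner, an extension to all ensemble sizes will need additional hypotheses.

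## References

[1] Y. Deng and T. Mu. Understanding and improving ensemble adversarial defense. *NeurIPS*, 2023. arXiv:2310.18477.

[2] S.-M. Moosavi-Dezfooli, A. Fawzi, J. Uesato and P. Frossard. Robustness via curvature regularization, and vice versa. *CVPR*, 2019.

[3] J.-Q. Guo, M.-Z. Qian, W. Gao and Z.-H. Zhou. On the diversity of adversarial ensemble learning. *ICML*, PMLR 267:20880–20902, 2025.

[4] L. I. Kuncheva. A theoretical study on six classifier fusion strategies. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 24(2):281–286, 2002.

[5] A. R. Masegosa, S. S. Lorenzen, C. Igel and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*, 2020.

[6] R. Theisen, H. Kim, Y. Yang, L. Hodgkinson and M. W. Mahoney. When are ensembles really effective? arXiv:2305.12313, 2023.

[7] W. Wang and Z.-H. Zhou. Theoretical foundation of co-training and disagreement-based algorithms. arXiv:1708.04403, 2017.

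[8] Y. Bai, M. Zhou, V. M. Patel and S. Sojoudi. MixedNUTS: Training-free accuracy-robustness balance via nonlinearly mixed classifiers. arXiv:2402.02263, 2024.

# Appendix

## A Proof of Theoretical Results

We exhibit three disjoint events on which the ensemble is correct and add their probabilities. The lemma below is needed only if the misclassification clause is dropped from Assumption 4.4.

### A.1 Lemma A.1 and Its Proof

**Lemma A.1.** *Let $\mathcal H$ satisfy Assumption 4.2, let $\mathbf f\in\mathcal H$, and let $(\mathbf x,y),(\mathbf x',y')$ be an ambiguous pair. If $f_y(\mathbf x)\ge t$, then $f_y(\mathbf x')>\frac12$, so $\mathbf f$ wrongly assigns $\mathbf x'$ to $y$.*

*Proof.* Put $\mathbf v=\mathbf f(\mathbf x)-\mathbf f(\mathbf x')$. Using in turn $\mathbf M_{\mathbf f}\mathbf M_{\mathbf f}^\dagger=\mathbf I$, Eq. (3) with $\lambda_{\mathbf f}\le\tilde\lambda$, and Eq. (4), we get
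$$
\|\mathbf v\|_2\le B\|\mathbf M_{\mathbf f}^T\mathbf v\|_2\le B\sqrt{\tilde\lambda^2-\xi}\;\|\mathbf x-\mathbf x'\|_2\le\frac1{J\sqrt C}<\frac1J .
$$
Hence $f_y(\mathbf x')>t-\frac1J=\frac12$. ∎

### A.2 Proof of Theorem 4.1

Fix one example $(\mathbf x,y)$ of a pair in $A(D)$, and let $(\mathbf x',y')$ be its partner. All scores below are evaluated at $\mathbf x$.

**Single Classifier.** Let $G$ be the set of classifiers in $\mathcal H$ that are correct on $(\mathbf x,y)$, and let $q=\mu(G)$. Put $U=E(\mathbf x,\mathbf x')$ and $V=E(\mathbf x',\mathbf x)$. By item 1 of Assumption 4.4,
$$
U\subseteq G,\qquad V\cap G=\emptyset,\qquad \mu(U),\mu(V)\ge p.\tag{5}
$$

**Ensemble Classifier.** Since $\phi$ is nondecreasing, the ensemble is correct whenever $(\mathbf h^0,\mathbf h^1)\in G\times G$.

Now take $\mathbf f\in U$ and $\mathbf g\in V$, so that $\mathbf f$ predicts $y$ and $\mathbf g$ predicts $y'$. The $C-1$ scores $g_c$ with $c\ne y'$ have mean $\frac{1-g_{y'}}{C-1}$. By item 2, all of them other than $g_y$ are at most this mean, so $g_y$ is at least the mean. Applying item 2 to $\mathbf f$ as well, we obtain for every $c\ne y$
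$$
f_y\ge t\ge g_{y'}\ge g_c
\qquad\text{and}\qquad
g_y\ge\frac{1-g_{y'}}{C-1}\ge\frac{1-f_y}{C-1}\ge f_c.\tag{6}
$$
Thus $\phi(f_y,g_y)\ge\phi(g_c,f_c)=\phi(f_c,g_c)$. The ensemble is therefore correct on $U\times V$ and, by symmetry, on $V\times U$.

**Risk Comparison.** By Eq. (5), the sets $G\times G$, $U\times V$ and $V\times U$ are disjoint. Independence gives
$$
\Pr[\mathbf h_e\text{ correct}]-\Pr[\mathbf h\text{ correct}]\;\ge\;2\mu(U)\mu(V)-q(1-q).\tag{7}
$$
The right side is at least $2p^2-\frac14$. Averaging over the two examples of the pair, and then over $A(D)$, gives Eq. (2). ∎

*Remark.* The derivation of Eq. (7) does not use the values of $\mu(U)$ and $\mu(V)$. The calculation in [1] takes $q=\mu(U)=\mu(V)=r$ with $r=p-p^2/2$. Eq. (7) then gives a gain of at least $r(3r-1)$, which is exactly the difference of their two polynomials. It is positive for $0.425\le p\le1$, because then $r\ge0.3346875>\frac13$.

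## B A Toy Example for Theorem 4.1

Since $U$ and $V$ are disjoint, Assumption 4.4 forces $p\le\frac12$. We show that equality can hold in Eq. (2) for every $p\in[0,\frac12]$.

Take $C=d=2$ and $L=1$. Put $\tau=\log\frac{t}{1-t}>0$ and choose $0<\varepsilon<\tau/2$. The dataset consists of $\mathbf x=(1,\varepsilon)$ with label 1 and $\mathbf x'=(1,-\varepsilon)$ with label 2. The distribution $\mu$ is given in the table. A *margin* is the logit of the true class minus the other logit, so margin $\tau$ corresponds to score $t$.

| Weight matrix | Probability | Margin at $\mathbf x$ | Margin at $\mathbf x'$ |
|---|---|---|---|
| $\mathrm{diag}(\tau,-1)$ | $p$ | $\tau+\varepsilon$ | $-\tau+\varepsilon$ |
| $\mathrm{diag}(-\tau,-1)$ | $p$ | $-\tau+\varepsilon$ | $\tau+\varepsilon$ |
| $\mathrm{diag}(\tau,2)$ | $\frac12-p$ | $\tau-2\varepsilon$ | $-\tau-2\varepsilon$ |
| $\mathrm{diag}(-\tau,2)$ | $\frac12-p$ | $-\tau-2\varepsilon$ | $\tau-2\varepsilon$ |

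**Hypotheses.** Take $\mathbf M_{\mathbf h}$ to be the weight matrix. Softmax is 1-Lipschitz, so Assumption 4.2 and Eq. (3) hold at all inputs with
$$
B_0=\max(\tau,2),\qquad B=\max(1/\tau,1),\qquad \tilde\lambda=B_0^2,\qquad \xi=-B_0^4 .
$$
These constants do not depend on $\varepsilon$, so the pair is ambiguous once $\varepsilon$ is small enough. The first two rows give item 1 of Assumption 4.4, and item 2 is automatic for two classes.

**Risks.** A single network is correct on each example with probability $\frac12$. With two classes, either combiner is correct exactly when the two margins have a nonnegative sum. This happens when both members are correct, or when they come from rows 1 and 2 in either order, and in no other case. The ensemble accuracy is $\frac14+2p^2$, so the gain is exactly $2p^2-\frac14$.

**Larger Ensembles.** A max ensemble is wrong at $\mathbf x$ whenever it contains row 4, and wrong at $\mathbf x'$ whenever it contains row 3. With $N$ independent members, its accuracy is thus at most $(\frac12+p)^N$. This tends to zero for every $p<\frac12$, including $p=0.425$.
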